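# The extent of one step replica symmetry breaking in multispin Ising ferromagnets at large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-range Ising $p$-spin glass with an $r$-spin ferromagnetic interaction as $p\to\infty$. Gillin, Nishimori and Sherrington argued that a locally stable non-glassy ferromagnet can reach a discontinuous glass transition only for $r$ below a value $r_1\le p$. We prove that $r_1=p-(1+o(1))\,p/(4\ln p)$, so their bound cannot be improved by any constant factor. For equilibrium ferromagnets the threshold is only $(\sqrt{3/2}+o(1))\log_2p$. We also show that for some $c>0$ and all large $p$, locally stable ferromagnets with exactly one step of replica symmetry breaking exist up to $r=(1+c)p$. For $r=p$ the state we construct is metastable and lies above the Nishimori line, at nearly twice the Nishimori temperature.

## 1. Introduction

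When a random multispin interaction competes with an ordering one, the ordered state may itself be glassy. The standard example is the Ising $p$-spin glass [1,2] with an $r$-spin ferromagnetic term, which for $r=p$ describes the error-correcting codes of Sourlas [3,4]. For spherical spins, replica theory finds no glassy ferromagnet once $r\ge p$ [5].

The Ising case was analysed by Gillin, Nishimori and Sherrington (GNS) [6]. They found that on increasing $r$, the ferromagnet loses its discontinuous one step (D1RSB) transition at a value $r_1$, and its whole one step (1RSB) region at a value $r_2$. They computed each value by following a single point of the glass transition line until it crosses the spinodal, obtaining for instance $r_1=9.30$ and $r_2=9.76$ at $p=10$. From an identity on the Nishimori line they inferred that $r_1\le p$. These arguments assume that no other part of the D1RSB line remains inside the spinodal.

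Rigorous work has since established the Parisi formula [7] and a characterization of its minimizer [8–10]. It is known that the Almeida–Thouless (AT) condition is exact for $p=2$ [11], though not for general mixed models [12], and the zero-field phase diagram has been found for $p\ge3$ [13]. For $r=p$, reentrance near the triple point has been predicted and proved [14,15]. As far as we know, the account of $r_1$ and $r_2$ in [6] has not been improved.

Our purpose is to examine the whole D1RSB line for large $p$. Its most stable part turns out to be far from the point followed by GNS, and this gives the sharp form of their bound. We also find that the glassy side of the line can be stable when the non-glassy side is not, which produces 1RSB ferromagnets at and beyond $r=p$.

In §2 we define the ferromagnetic states, and in §3 we locate the D1RSB line. The thresholds are given in §4 and the glassy ferromagnet is constructed in §5. Concluding remarks are followed by appendices containing the remaining proofs.

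## 2. Ferromagnets at constrained magnetization

The Hamiltonian is
$$\mathcal H=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}-\frac{NJ_0}{r}\Big|\frac1N\sum_i\sigma_i\Big|^r,\tag{1}$$
where $\sigma_i=\pm1$, $p\ge3$, and the couplings are independent centred Gaussians of variance $p!/(2N^{p-1})$. As in the table of [6], $r\ge2$ may be real. For integer $r$ and positive magnetization, (1) is the model of [6] with $J=1$, up to $O(1)$. We write $n=p-1$ and $\beta=1/T$.

Let $P(a)$ be the limit of $N^{-1}\mathbb E\ln Z_N$ when the second term of (1) is replaced by a field $h=a/\beta$. This function is even and convex. By the Parisi formula it is also a minimum of smooth functions, so it is differentiable. The Gärtner–Ellis theorem then justifies the constrained magnetization approach of [6] (compare [16]). At magnetization $M\in[0,1]$, the logarithm of the partition function per site is
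$$\Psi(M)=S(M)+\frac{\beta J_0}{r}M^r,\qquad S(M)=\inf_a\,[P(a)-aM].\tag{2}$$

A *ferromagnet* is a local maximum $M\in(0,1)$ of $\Psi$. It is in *equilibrium* if the maximum is global, and *metastable* otherwise. Its effective field $a=\beta J_0M^{r-1}$ satisfies $P'(a)=M$. As in [6], we call it replica symmetric (RS) or 1RSB if the Parisi measure in that field has one atom or two.

Put $I(M)=\sup_a(aM-\ln\cosh a)\ge M^2/2$. Gauge invariance and Jensen's inequality give $P(a)\le P(0)+\ln\cosh a$, as in [17]. The annealed bound is $P(a)\le\beta^2/4+\ln2\cosh a$. Hence
$$S(M)\le S(0)-I(M),\qquad S(M)\le\beta^2/4+\ln2-I(M).\tag{3}$$

## 3. The replica symmetric solution and its discontinuous breaking

Let $\xi(t)=\beta^2t^p/2$, and let $W$ denote a standard Brownian motion independent of everything else. For a probability measure $\mu$ on $[0,1]$, let $\Phi(t,y)$ solve
$$\Phi_t=-\tfrac12\xi''(\Phi_{yy}+\mu[0,t]\Phi_y^2),\qquad\Phi(1,y)=\ln2\cosh y.$$
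The Parisi formula [7] is
$$P(a)=\min_\mu\mathcal P(\mu,a),\qquad\mathcal P(\mu,a)=\Phi(0,a)-\frac12\int_0^1t\,\xi''(t)\,\mu[0,t]\,dt.$$
The minimizer, called the Parisi measure, is unique [8]. Let $dU=\xi''\mu[0,t]\Phi_y(t,U)\,dt+\sqrt{\xi''}\,dW$ with $U_0=a$, and put
$$G(t)=\frac12\int_t^1\xi''(t')\big[\mathbb E\Phi_y(t',U_{t'})^2-t'\big]dt'.\tag{4}$$
We use the following facts from [10, §3]. The function $G$ is the first variation of $\mathcal P$ at $\mu$. It is $C^2$, with $\frac d{dt}\mathbb E\Phi_y^2=\xi''\mathbb E\Phi_{yy}^2$. The measure $\mu$ is the Parisi measure if and only if it is carried by the minimizers of $G$.

An RS solution in a field $a>0$ is given by
$$v=\xi'(q),\qquad X\sim N(a,v),\qquad q=\mathbb E\tanh^2X,\qquad M=\mathbb E\tanh X.\tag{5}$$
For given $p$, every pair $a,v>0$ determines such a solution and its temperature. We use the definitions
$$A=1-q,\qquad\langle f\rangle=\frac{\mathbb E f\operatorname{sech}^2X}{A},\qquad b=\langle\tanh X\rangle,\qquad\gamma_0=\langle\operatorname{sech}^2X\rangle,$$
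$$\theta=\frac av,\qquad\varepsilon=2-\theta,\qquad\kappa=\frac q{nvA}.$$
Let $X_w$ solve $dX_w=\tanh X_w\,dw+dW_w$ with $X_0=X$, and put
$$\gamma(w)=\frac{\mathbb E\operatorname{sech}^4X_w}{A},\qquad D(w)=\int_0^w\gamma=1-\frac{\mathbb E\operatorname{sech}^2X_w}{A},$$
$$\ell(w)=nv\big[(1+w/v)^{1/n}-1\big],\qquad R(u)=\frac{\int_0^uD}{\int_0^u\ell}.\tag{6}$$
Then $R(0+)=\gamma_0$ and $R(\infty)=0$. The inverse function $s$ of $\xi'$ satisfies $s(v+w)=q+A\kappa\,\ell(w)$.

**Lemma 1.** *The Parisi measure is $\delta_q$ if and only if $\kappa\ge\sup R$. In that case $G(t)>G(q)$ for $t<q$.*

*Proof.* For $t=s(v+u)>q$, (4) gives
$$G(t)-G(q)=\frac A2\int_0^u(\kappa\ell-D).\tag{7}$$
The integrand is positive wherever $s\ge1$. So (7) is non-negative for all $t\le1$ exactly when $\kappa\ge\sup R$. This implies the AT inequality $\kappa\ge\gamma_0$.

For $t<q$, $\Phi_{yy}(t,U_t)$ is a martingale, so $\mathbb E\Phi_y^2$ is a convex function of $\xi'(t)$. At $v$ it has value $s(v)$ and slope $A\gamma_0\le s'(v)$. It therefore exceeds the strictly concave function $s$ on $[0,v)$, and $G$ is strictly decreasing on $[0,q]$. ∎

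A *D1RSB point* is an RS solution with $\kappa=\sup R=R(u)$ for some $u>0$. There $G$ has a second minimizer $q_1=s(v+u)$, corresponding to the one step solution of [6] with break point $x=1$. Since $R'(u)=0$,
$$\kappa=D(u)/\ell(u),\tag{8}$$
and so $q_1=\mathbb E\tanh^2X_u<1$.

Differentiating (5) at fixed $\beta$ gives $dM=A(da-b\,dv)$ and $\kappa\,dv=2b\,da+(3\gamma_0-2)dv$. The RS susceptibility is therefore
$$\chi=\frac{dM}{da}=\frac{Ak}{k+2b^2},\qquad k=\kappa+2-3\gamma_0-2b^2=\kappa-\gamma_0+2\langle(\tanh X-b)^2\rangle.\tag{9}$$
At a D1RSB point $k>0$. The spinodal of [6] is $M=(r-1)a\chi$, so the solution lies inside it when $r<1+n\rho$, where
$$\rho=\frac M{na\chi}=\frac Mq\,\frac{\kappa(k+2b^2)}{\theta k}.\tag{10}$$
For such $r$ and $\beta J_0=a/M^{r-1}$, the point $M$ is a strict local maximum of $\Psi$, because the RS expression bounds $P$ from above with equality at $a$.

## 4. The thresholds for large $p$

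The limiting order at which a locally stable RS ferromagnet can reach the D1RSB line is
$$r_1(p)=1+n\sup\rho,$$
where the supremum is over all D1RSB points. Let $r_{\rm eq}(p)$ be the supremum of those $r$ for which some D1RSB point is an equilibrium ferromagnet.

**Theorem 1.** *As $p\to\infty$,*
$$r_1(p)=p-(1+o(1))\frac p{4\ln p}.$$

**Theorem 2.** *As $p\to\infty$, $r_{\rm eq}(p)=(\sqrt{3/2}+o(1))\log_2p$.*

Both are proved in Appendix C. The first rests on an exact rewriting of (10), derived in Appendix A. With
$$\eta=2(1-b),\qquad\tau=\frac{\langle X(1-\tanh X)\rangle}v,\qquad d=\kappa-\frac{\eta\theta}2+\tau,$$
we have
$$k=d+\eta b,\qquad\frac{q\rho}M=1+\frac Q{\theta k},\qquad Q=d\,(d+b\varepsilon-\tau)-2b\tau.\tag{11}$$
At $\theta=1$ one has $M=q$, $\tau=0$ and $d=\kappa-\gamma_0$. Thus (11) contains the observation of GNS that for $r=p$ the AT line meets the spinodal on the Nishimori line.

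For large $p$ the high-field end of the D1RSB line is at $\theta_*=\sqrt{8/3}$, where $\rho\to7\sqrt6/18\approx0.953$ (Lemma 3). Following this end alone would therefore underestimate $r_1$ by a constant factor. The supremum comes from a window in which $v\sim\frac12\ln p$ and $a-2v$ is of order $v^{1/3}$. The two terms of $Q$ are comparable there, and
$$v(\rho-1)=\frac38-\frac{3v}{u^3}-\frac{u^3}{48v}+o(1).\tag{12}$$
The maximum of the right hand side is $-1/8$, at $u^3=12v$.

## 5. A glassy ferromagnet above the Nishimori line

For $r=p$ the Nishimori temperature is $T_N=p/(2J_0)$, and an RS ferromagnet has $T/T_N=\theta(q/M)^n$. By Theorem 1, for $r=p$ large the RS solution is outside its spinodal along the whole D1RSB line. However, breaking replica symmetry lowers the susceptibility, and near $\theta=2$ the reduction is enough to restore stability.

**Theorem 3.** *For each sufficiently small $\varepsilon>0$ there are $c>0$ and $p_0$ with the following property. If $p\ge p_0$ and $2\le r\le(1+c)p$, then at some temperature and for an interval of $J_0$ there is a ferromagnet whose Parisi measure has exactly two atoms. For $r=p$ it is metastable, and the parameters may be chosen so that $T/T_N\to2-\varepsilon$ as $p\to\infty$.*

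In particular, the supremum $r_2$ of the orders admitting a 1RSB ferromagnet is at least $(1+c)p$ for large $p$. The following estimate is proved in Appendix C.3.

**Lemma 2.** *Fix a sufficiently small $\varepsilon>0$. For all large $p$ there is a D1RSB point with $\theta=2-\varepsilon$, $a=O(\ln p)$ and $1-q,\,1-M=o(1/p)$, at which $G$ has exactly two minimizers, with $G''>0$ at each. Moreover there is $\tilde\chi\in(0,\chi)$ with $M/(na\tilde\chi)\ge1+\varepsilon^{3/2}/50$ such that*
$$P(a+\alpha)\le P(a)+M\alpha+\tfrac12\tilde\chi\alpha^2\quad\text{for all small }\alpha<0.\tag{13}$$

*Proof of Theorem 3.* Fix $p$ and the point of Lemma 2. We first show that the Parisi measure in the field $a+\alpha$ has two atoms for small $\alpha<0$. A related persistence argument is used at zero field in [15].

By uniqueness, this measure tends weakly to $\delta_q$ as $\alpha\to0$. Then $\Phi_y$ and $\Phi_{yy}$ converge uniformly [9, Proposition 1], the process $U$ converges by Gronwall's inequality, and $G$ converges in $C^2$. So $G$ has at most two minimizers for small $\alpha$.

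A single atom would be close to $q$ and solve (5). Since $k+2b^2>0$, it would lie on the smooth RS branch through our point. Then $P(a+\alpha)=P(a)+M\alpha+\frac12\chi\alpha^2+o(\alpha^2)$, contradicting (13).

Now take $c=\varepsilon^{3/2}/100$, so that $(r-1)a\tilde\chi<M$ for large $p$. Put $\beta J_*=a/M^{r-1}$. Using $\alpha=-t/\tilde\chi$ in (2) and (13) gives
$$S(M-t)\le S(M)+at-\frac{t^2}{2\tilde\chi}.$$
Hence $\Psi(M-t)<\Psi(M)$ at $J_0=J_*$ for all small $t>0$. Fix such a $t$, and take $J_0<J_*$ close enough to preserve this inequality.

To the right of $M$ the slope of $S$ is at most $-a$, so $\Psi$ is now strictly decreasing just above $M$. Therefore $\Psi$ has a local maximum $M_0\in(M-t,M]$, with strictly lower values on both sides. Its effective field is below $a$ and as close to $a$ as we wish, so its Parisi measure has two atoms.

For $r=p$, (3) gives $\Psi(M_0)-\Psi(0)\le a/p-I(M_0)<0$, so the state is metastable. Finally, at $J_0=J_*$ we have $T/T_N=\theta(q/M)^n\to2-\varepsilon$. ∎

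## 6. Conclusions

We have shown that the bound $r_1\le p$ holds for large $p$, with a margin asymptotic to $p/(4\ln p)$. The states that make it sharp are metastable, since in equilibrium the threshold is logarithmic in $p$. The 1RSB ferromagnet itself survives past $r=p$.

For $r=p$ large, the absence of replica symmetry breaking on the Nishimori line therefore does not extend to all metastable states above that line. This is consistent with the gauge identity of [6], which concerns the equilibrium state on the line. It is also consistent with the numerical values in [6], since our results are asymptotic and we have not made $p_0$ explicit. We have no upper bound on $r_2$, and we have not proved $r_1\le p$ for small $p$.

## Appendix A. Identities and elementary bounds

In the appendices $c$ and $C$ denote positive constants. We use the definitions
$$L=a-2v=-\varepsilon v,\qquad F(y)=\frac{1+\tanh y}2,\qquad g(y)=e^{-\varepsilon y-y^2/(2v)},\qquad Z=\int gF^2\,dy.$$
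The maximum of $g$ is at $L$. The density of $X$ is proportional to $e^{2y}g$, and $\operatorname{sech}y=2e^{-y}F$. Thus $\langle\cdot\rangle$ has density $gF^2/Z$, and
$$A=4(2\pi v)^{-1/2}e^{-\theta^2v/2}Z.\tag{A1}$$
Let $\zeta$ have distribution function $F^2$. Since $F'=2F(1-F)$,
$$\mathbb E\zeta=\int F(1-F)\,dy=\frac12,\qquad\eta=\frac{\mathbb Eg(\zeta)}Z,\qquad\tau=\frac{\mathbb E\zeta g(\zeta)}{2vZ}.\tag{A2}$$

### A.1 Proof of (11)

The derivatives of $gF^2$ and $ygF^2$ integrate to zero. This gives
$$\eta=\varepsilon+\langle X\rangle/v,\qquad1+2v\tau=\varepsilon\langle X\rangle+\langle X^2\rangle/v.$$
We compute $\partial_a^2\ln A$ at fixed $v$ in two ways, differentiating either $\operatorname{sech}^2$ or the Gaussian density:
$$4-6\gamma_0-4b^2=\frac{\langle X^2\rangle-\langle X\rangle^2}{v^2}-\frac1v=2\tau-\eta(\eta-\varepsilon).$$
The left hand side is $2(k-\kappa)$. Hence $k=d+\eta b$ and $k+2b^2=d+2b$. It follows that
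$$\kappa(k+2b^2)-\theta k=(d+\tfrac12\eta\theta-\tau)(d+2b)-\theta(d+\eta b)=Q,$$
which with (10) proves (11).

### A.2 Two formulae for $\gamma$

The process $X_w$ is a Doob transform of Brownian motion:
$$\mathbb E[f(X_w)\mid X_0=y]=e^{-w/2}\operatorname{sech}y\;\mathbb E(f\cosh)(y+W_w).$$
Taking $f=\operatorname{sech}^4$ and $f=\operatorname{sech}^2$, we obtain
$$\gamma(w)=\frac{e^{-w/2}}{4Z}\int e^{-y^2/(2v)}\frac{\cosh\theta y}{\cosh y}\,\mathbb E\operatorname{sech}^3(y+W_w)\,dy,\tag{A3}$$
$$1-D(w)=\frac1Z\int g(y)F(y)\,\mathbb EF(y-w+W_w)\,dy.\tag{A4}$$
Since $F'-F''/2=(F^2)'$, the function $-\partial_w\mathbb EF(y-w+W_w)$ is the density of $Y_w=\zeta+w+W_w$. Therefore
$$\gamma(w)=\mathbb E(gF)(Y_w)/Z.\tag{A5}$$
This density integrates over $w\ge0$ to $F(y)$. So the positive continuous function $j(w)=\mathbb E(1-F)(Y_w)$ satisfies
$$\int_0^\infty j=\frac12,\qquad j(w)\le\mathbb Ee^{-Y_w}\le Ce^{-w/2}.\tag{A6}$$

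### A.3 Bounds

We have $w/(1+w/v)\le\ell(w)\le\min(w,2\sqrt{vw})$. Also $D\le1$ and $\gamma\le\min(1,g(L)/Z)$.

The Doob formula gives $1-D(w)\le e^{-w/2}A^{-1/2}$, and Jensen's inequality gives $A\ge e^{-2(a+\sqrt v)}$. So $D\ge1/2$ beyond $u_0=2(1+a+\sqrt v)$. Using $R(2u_0)$ for the lower bound and $\sup D/\ell$ for the upper,
$$\frac1{4\ell(2u_0)}\le\sup R\le\min\Big(1,\frac{g(L)}Z\Big)+\frac1v.\tag{A7}$$

Next, every D1RSB point satisfies
$$v<\max(a,2).\tag{A8}$$
Here we use an argument of Lopatto [11]. If $\theta\le1$, both $f_1=e^{-y^2/(2v)}\cosh\theta y/\cosh y$ and $f_2=\operatorname{sech}^3y$ decrease in $|y|$. Integrating $[f_1(y)-f_1(y')][f_2(y)-f_2(y')]\ge0$ against the heat kernel, we find from (A3) that $\gamma(w)\le\gamma_0e^{-w/2}$. If also $v\ge2$, then $\ell'(w)>e^{-w/2}$ for $w>0$. Hence $R(u)<\gamma_0$ for all $u>0$, and there is no D1RSB point.

## Appendix B. Results for large $v$

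### B.1 The range $\theta<2$

**Lemma 3.** *Along a sequence of D1RSB points with $v\to\infty$ and $\theta\to\theta_0<2$, we have $\theta_0\ge\theta_*$ and $\limsup\rho<1$. If $\theta_0=\theta_*$, then $\rho\to7\sqrt6/18$. For fixed $\theta\in(\theta_*,2)$, every RS solution with $v$ large enough has $\sup R>\gamma_0$, whatever the value of $p$.*

*Proof.* By (A8) we need only consider $\theta_0\ge1$. In the limit $\langle\cdot\rangle$ has density proportional to $e^{\theta_0y}\operatorname{sech}^2y$, and integration by parts gives
$$b\to\theta_0/2,\qquad\gamma_0\to(4-\theta_0^2)/6,\qquad k-\kappa\to0.\tag{B1}$$
By dominated convergence in (A3), $\gamma$ and $\gamma'$ converge locally uniformly to $\bar\gamma$ and $\bar\gamma'$, where
$$\bar\gamma(w)\propto e^{-w/2}\int\Big[2\cosh((\theta_0-1)y)-\frac{\cosh((2-\theta_0)y)}{\cosh y}\Big]\mathbb E\operatorname{sech}^3(y+W_w)\,dy.$$
For $0\le t<1$ the Fourier transform of $\cosh ty/\cosh y$ at frequency $z$ is
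$$\frac{2\pi\cos(\pi t/2)\cosh(\pi z/2)}{\cosh\pi z+\cos\pi t}>0,$$
and for $t=1$ it is a point mass. The transform of $\operatorname{sech}^3$ is also positive, being a convolution of positive functions. So by Parseval's formula
$$\bar\gamma(w)=c_1e^{-\kappa_0w}-\int_{[1/2,\infty)}e^{-zw}\,\nu(dz),\qquad\kappa_0=\tfrac12\theta_0(2-\theta_0)\le\tfrac12,$$
for a non-zero positive measure $\nu$. It follows that $e^{\kappa_0w}\bar\gamma'(w)$ is non-increasing. It also follows that for $\theta_0>1$,
$$\bar\gamma(w)<\kappa_0\int_w^\infty\bar\gamma\le\kappa_0.\tag{B2}$$
From (A3) and $(\operatorname{sech}^4)''=16\operatorname{sech}^4-20\operatorname{sech}^6$ we also have
$$\frac{\bar\gamma'(0)}{\bar\gamma(0)}=4-6\,\frac{\int e^{\theta_0y}\operatorname{sech}^6y\,dy}{\int e^{\theta_0y}\operatorname{sech}^4y\,dy}=\frac{3\theta_0^2-8}{10}.$$
This is positive for $\theta_0>\theta_*$, and evaluating $R$ at a small fixed argument proves the last assertion.

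At a D1RSB point, (8) gives $\gamma_0\le\kappa\le1/u+1/v$, so $u$ is bounded. The integral in (7) has double zeros at $0$ and $u$. By Rolle's theorem $\gamma'=\kappa\ell''=O(1/v)$ somewhere between them, so $\bar\gamma'$ has a zero. For $\theta_0<\theta_*$, however, $\bar\gamma'<0$ everywhere. Thus $\theta_0\ge\theta_*$.

Finally, (10) and (B1) give $\rho=\kappa/\theta_0+\theta_0/2+o(1)$. By (8) and (B2), $\limsup\kappa<\kappa_0$, so $\limsup\rho<1$. If $\theta_0=\theta_*$, then $\bar\gamma$ is non-increasing, so $\kappa\to\bar\gamma(0)=2/9$ and $\rho\to7\sqrt6/18$. ∎

### B.2 The neighbourhood of $\theta=2$

Suppose that
$$v\to\infty,\qquad\varepsilon\to0,\qquad\max(L,0)=o(\sqrt v),\tag{B3}$$
with $p\ge3$ varying arbitrarily. Let $\lambda$ be the minimizer of the convex function
$$\mathcal E(w)=\frac1w+\frac{\varepsilon w}3+\frac{w^2}{12v},\qquad w>0,$$
and put $\omega=1/\lambda+\lambda^2/v$. The equation $\mathcal E'(\lambda)=0$ gives
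$$L=\frac\lambda2-\frac{3v}{\lambda^2},\qquad\mathcal E(\lambda)=\frac2\lambda-\frac{\lambda^2}{12v},\qquad|\varepsilon|\lambda=O(\omega).\tag{B4}$$
After passing to a subsequence, we are in one of three regimes.

1. If $L/v^{1/3}\to-\infty$, then $\lambda\sim\sqrt{3/\varepsilon}$, $\omega\sim1/\lambda$ and $\mathcal E(\lambda)\sim2\omega$.
2. If $L=O(v^{1/3})$, then $\lambda\asymp v^{1/3}$ and $\omega\asymp v^{-1/3}$.
3. If $L/v^{1/3}\to\infty$, then $\lambda\sim2L$, $\omega\sim4L^2/v$ and $\mathcal E(\lambda)\sim-\omega/12$.

In each regime $\lambda\to\infty$ and $\omega\to0$.

**Lemma 4.** *Under (B3), $R$ eventually has a unique maximizer $u$, with $R(u)>\gamma_0$ and $\gamma(u)<R(u)\ell'(u)$. Moreover*
$$u\sim\lambda,\qquad R(u)=\eta\,[1-\mathcal E(\lambda)+o(\omega)],\qquad\tau\sim\frac\eta{4v},\qquad\eta\asymp|\varepsilon|+v^{-1/2}.$$

*Proof.* From its definition, $1/Z\asymp|\varepsilon|+v^{-1/2}$. By (A2),
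$$Z\eta=1+O(|\varepsilon|+1/v)=1+o(\omega),\qquad\tau\sim\eta/(4v).$$
By (A5), $Z\gamma_0\to\mathbb EF(\zeta)=2/3$.

*An expansion of $\gamma$.* We claim that, uniformly for $0\le w\le CZ$,
$$Z\gamma(w)=g(w)-j(w)+O\big(|\varepsilon|+(1+w)/v\big).\tag{B5}$$
In (A5) write $gF=g-(1-F)-(g-1)(1-F)$. The last term is bounded in modulus by $C(|\varepsilon|+1/v)e^{-y}$, so by (A6) it contributes $O(|\varepsilon|+1/v)$.

Next expand $\mathbb Eg(Y_w)$ about $w$. The first order term is $g'(w)/2=O(|\varepsilon|+w/v)$. In this range
$$|g''(w+z)|\le C(\varepsilon^2+1/v+z^2/v^2)e^{|\varepsilon z|},$$
so the remainder is $O((1+w)(\varepsilon^2+1/v))$. As $|\varepsilon|w=O(1)$, this proves (B5).

Since $\ell'(w)=1+O(w/v)$, in the same range
$$\frac{ZD(w)}{\ell(w)}=\frac1w\int_0^w(g-j)+O\big(|\varepsilon|+(1+w)/v\big).\tag{B6}$$
Put $V(w)=\varepsilon w+w^2/(2v)$, so that $g=e^{-V}$ and $V(\lambda)=3/\lambda$. For $w/\lambda$ in any compact subset of $(0,\infty)$, (B5) and (A6) give
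$$Z\gamma(w)/\ell'(w)=1-V(w)+o(\omega),\qquad ZR(w)=1-\mathcal E(w)+o(\omega).\tag{B7}$$

*Location of the maximizers.* By (B7), $R(\lambda)>\gamma_0$, so the supremum of $R$ is attained. Any maximizer $u$ satisfies
$$ZD(u)/\ell(u)=ZR(u)\ge1-\mathcal E(\lambda)+o(\omega).\tag{B8}$$
Since $D(u)/\ell(u)\le1/u+1/v$, we have $u=O(Z)$. Thus (B6) applies at $u$, and $V(u)=O(1)$.

Suppose that $u/\lambda\to0$. Then (B6) at $u$ is at most $1-c/(1+u)+o(\omega)$, which is eventually at most $1-3/\lambda+o(\omega)$. By (B4) this contradicts (B8).

Suppose that $u/\lambda\to\infty$. If $\varepsilon\ge0$, then $V(\lambda)\asymp\omega$ and $V(u)\ge(u/\lambda)V(\lambda)$. If $\varepsilon<0$, then $L<\lambda/2$, $\omega\asymp\lambda^2/v$, and $V(w)\sim w^2/(2v)$ for $w\ge u/2$. In both cases $\omega+u/v=o(V(u))$ and $V\ge V(u)/5$ on $[u/2,u]$, while $V\ge-\omega$ on $[0,u]$. So (B6) at $u$ is at most $1-cV(u)$, again contradicting (B8).

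Hence $u\asymp\lambda$. On this scale $\lambda^2\mathcal E''\asymp\omega$, so (B7) gives $u\sim\lambda$ and the stated value of $R(u)$.

*Uniqueness.* For $w\sim\lambda$, (B7) and (B4) give
$$Z\Big[R(u)-\frac{\gamma(w)}{\ell'(w)}\Big]=\frac1\lambda+\frac{\lambda^2}{12v}+o(\omega)>0.$$
The non-negative function $\int_0^w(R(u)\ell-D)$ is therefore strictly convex on an interval containing all its positive zeros. So it has only one such zero. ∎

### B.3 Existence of D1RSB points

**Lemma 5.** *D1RSB points with $v\to\infty$ and $\theta\to\theta_0\in[1,2]$ have $v\sim2\theta_0^{-2}\ln p$. For all large $p$ there are such points on the curve $a=2v+\frac14(12v)^{1/3}$, and on each fixed line $\theta=\theta_0\in(\theta_*,2)$. On these lines $1-q$ and $1-M$ are $o(1/p)$.*

*Proof.* When $v\to\infty$ and $\theta\to\theta_0\in[1,2]$ we have $\ln Z=o(v)$, and (A7) gives $c/v\le\sup R\le2$. So by (A1)
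$$\ln(\kappa/\sup R)=(\theta_0^2/2+o(1))\,v-\ln n,$$
which proves the first statement.

Along each of the given curves the left hand side is continuous in $v$, because $R$ is jointly continuous with locally uniform limits at $0$ and $\infty$. It changes sign between $v=\frac14\ln p$ and $v=4\ln p$. Lemmas 3 and 4 show that $\sup R>\gamma_0$ at a zero, so the supremum is attained at some $u>0$ and we have a D1RSB point.

On a fixed line $\kappa\ge\gamma_0\ge c$, so $A=O(1/(nv))$. Finally $(1-M)/A=\langle(1+\tanh X)^{-1}\rangle$ is bounded, since $0<\theta_0<2$. ∎

## Appendix C. Proofs for §4 and §5

### C.1 Proof of Theorem 1

Take any sequence of D1RSB points with $p\to\infty$. We show that $\limsup(\rho-1)\ln p\le-1/4$, passing to subsequences as needed.

*Bounded $a$.* By (A8) $v$ is bounded, so $A$ and $\gamma_0$ are bounded below. Then $\kappa\ge\gamma_0$ forces $v=O(1/n)$, and the lower bound in (A7) gives $\kappa\to\infty$. Hence $\chi\sim A$. Since $M\le a$, we get $\rho=O(1/n)$.

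We may now assume that $a\to\infty$ and $\theta\to\theta_0\in[1,\infty]$. By (A8), $M,q\to1$. Lemma 3 deals with $\theta_0<2$. In the remaining cases let $Y\sim N(L,v)$, so that $g/Z$ is the density of $Y$ divided by $\mathbb EF^2(Y)$.

*The case $\theta_0>2$.* Here $L\ge ca$ and $v\le a$, so
$$\eta=\frac{\mathbb E(F^2)'(Y)}{\mathbb EF^2(Y)}=O(e^{-ca}).$$
By (9), $|k-\kappa|\le2\eta$, while $\kappa\ge c/a$ by (A7). Thus $k\sim\kappa$ and $b\to1$.

The upper bound in (A7) gives $\kappa/\theta\to0$. Indeed, if $\theta\to\infty$ then $\kappa/\theta\le1/\theta+1/a$, and otherwise $v\to\infty$ and $\kappa=O(v^{-1/2})$. By (10), $\rho\to2/\theta_0<1$.

From now on $\theta_0=2$, so $v\sim\frac12\ln p$ by Lemma 5. Both $1-q$ and $1-M$ are at most $4\mathbb Ee^{-2X}=4e^{-2a+2v}=o(1/v)$. By (11) it suffices to prove that
$$\limsup vQ/k\le-1/4.\tag{C1}$$

*The case $L/\sqrt v\to\infty$.* By (A4), $D(2L)\to1$, so $\kappa\ge R(4L)\ge c/L$. By (A7), $\kappa=O(v^{-1/2})=o(|\varepsilon|)$. Splitting the expectation for $\eta$ in (A2) at $\zeta=L/2$ gives
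$$\eta\le C\big(v^{-1/2}e^{-L^2/(8v)}+e^{-L}\big)=o(1/L).$$
Also $\tau=O(v^{-3/2})$. Hence $d\sim k\sim\kappa$ and $vQ/k\sim v\varepsilon=-L\to-\infty$.

*The case $L/\sqrt v\to z\in(0,\infty)$.* Let $\phi$ and $\Pi$ be the standard normal density and distribution function. From (A2) and (A5),
$$\sqrt v\,\eta\to\frac{\phi(z)}{\Pi(z)},\qquad\sqrt v\,\gamma(t\sqrt v)\to\frac{\phi(z-t)}{\Pi(z)}\quad(t>0),$$
and the second convergence is bounded. Since $\kappa\ge R(L)$, we get $\liminf\sqrt v\,(\kappa-\eta)>0$. By (A7) and $|\phi'|\le1/4$,
$$\limsup\sqrt v\,(\kappa-\eta)\le\frac{\phi(0)-\phi(z)}{\Pi(z)}\le\frac z2.$$
Now $\tau=O(v^{-3/2})$, $d=\kappa-\eta+O(1/v)$ and $\sqrt v\,b\varepsilon\to-z$. Therefore $Q\le-c/v$. As $0<k=O(v^{-1/2})$, again $vQ/k\to-\infty$.

*The case (B3).* Lemma 4 gives
$$d=-\eta\,[\mathcal E(\lambda)+o(\omega)],\qquad k\sim\eta,\qquad2b\tau\sim\frac\eta{2v}.\tag{C2}$$
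We have $vd^2/\eta=O((|L|+\sqrt v)\omega^2)$, which is $o(1+|L|\omega)$ in each of the three regimes. Hence
$$\frac{vQ}k=L\,\mathcal E(\lambda)-\frac12+o(1+|L|\omega).$$
In regimes 1 and 3, $L\mathcal E(\lambda)\le-c|L|\omega\to-\infty$. In regime 2, (B4) gives
$$\frac{vQ}k=\frac34-\frac{6v}{\lambda^3}-\frac{\lambda^3}{24v}+o(1)\le-\frac14+o(1).$$
This proves (C1), and also (12).

On the curve $L=\frac14(12v)^{1/3}$ we have $\lambda^3=12v$, so equality holds in the limit. By Lemma 5 this curve carries a D1RSB point for every large $p$. Thus $\sup\rho=1-(1+o(1))/(4\ln p)$. ∎

### C.2 Proof of Theorem 2

*Upper bound.* In equilibrium $\Psi(M)\ge\Psi(0)$, so (3) gives $r\le aM/I(M)$. Take a sequence of such D1RSB points with $p\to\infty$. If $a$ is bounded, then so is $v$, so $M\ge ca$ and $r$ is bounded.

If $a\to\infty$, then $M\to1$ and $r\le(1+o(1))a/\ln2$. Fix $t\in(0,\theta_*)$. By Lemma 3, eventually $\theta\ge t$, so
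$$A\le4\mathbb Ee^{-tX}\le4e^{-ta/2}.$$
By (A7) and (A8), $q\le n(a+1)A$. Hence $a\le(2/t+o(1))\ln p$. Letting $t\uparrow\theta_*$ gives the bound, since $2/\theta_*=\sqrt{3/2}$.

*Lower bound.* Fix $\theta\in(\theta_*,2)$ and $\delta\in(0,1)$, and take the points of Lemma 5. They have $a\sim(2/\theta)\ln p$ and $\beta^2=2v/(pq^n)=O(p^{-1}\ln p)$. Put
$$r=\lfloor(1-\delta)a/\ln2\rfloor,\qquad\beta J_0=a/M^{r-1},\qquad K=\frac{\beta J_0}r\to\frac{\ln2}{1-\delta}.$$
We show that $\Psi(M')\le\Psi(M)$ for every $M'=1-y\in[0,1]$.

First let $y\le p^{-1/2}$. We have
$$S(M')\le\bar S(M')=\inf_{a'}[\mathcal P(\delta_q,a')-a'M'],$$
with equality at $M$. Since $\operatorname{sech}^2\le2(1-\tanh)$, we have $\bar S''\le-1/(2y)$. The second derivative of $KM'^r$ is $O(\ln^2p)$. So $\bar S+KM'^r$ is concave in this range, and it is stationary at $M$. Hence $\Psi(M')\le\Psi(M)$. In particular $\Psi(M)\ge\Psi(1)\ge K$, because $P(a')\ge a'$.

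For $y\ge p^{-1/2}$ it is now enough, by (3), to check that
$$K(1-e^{-ry})>\ln2-I(1-y)+\beta^2/4.$$
Choose a constant $y_0>0$ with $\ln2-I(1-y_0)<1/4$. For large $p$ there are three cases.

- If $y\le1/r$, the left side is at least $ay/2\ge\frac12y\ln p$. The right side is at most $\frac y2\ln(2e/y)+\beta^2/4\le(\frac14+o(1))y\ln p$.
- If $1/r\le y\le y_0$, the left side exceeds $0.4$ and the right side is at most $1/4+o(1)$.
- If $y\ge y_0$, the left side tends uniformly to $\ln2/(1-\delta)$ and the right side is at most $\ln2+o(1)$.

So $M$ is a global maximum. Letting $\theta\downarrow\theta_*$ and $\delta\downarrow0$ completes the proof. ∎

### C.3 Proof of Lemma 2

Take the points of Lemma 5 on the line $\theta=2-\varepsilon$. We let $p\to\infty$ first, and the symbols $\sim$ and $o(1)$ refer to the subsequent limit $\varepsilon\to0$. By a diagonal argument, Lemma 4 applies to this iterated limit, in regime 1.

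With Lemma 1 and (7), it shows that $G$ has exactly the two minimizers $q$ and $q_1$. We have $G''>0$ at both, because $\kappa>\gamma_0$ and $\kappa\ell'(u)>\gamma(u)$.

At fixed $\varepsilon$ both $\kappa$ and $u$ are bounded, so we may argue along a subsequence on which they converge. By (B1) and (C2) their limits satisfy
$$u\sim\sqrt{3/\varepsilon},\qquad\kappa=\frac{\theta\varepsilon}2-\Big(\frac23+o(1)\Big)\varepsilon^2u.\tag{C3}$$

*A one step trial measure.* At fixed $\beta$, take $\mu=x\delta_{s(v')}+(1-x)\delta_{s(v'+u)}$. Then
$$\mathcal P(\mu,a')=a'+\mathbb Ef_x(a'+W_{v'})+\frac x2\int_{v'}^{v'+u}(1-s)+\frac12\int_{v'+u}^{\xi'(1)}(1-s),\tag{C4}$$
where
$$f_x(y)=\frac1x\ln\mathbb E\big(2\cosh(y+W_u)\big)^x-y-\frac{xu}2.$$
The expression (C4) is smooth near $(a',v',x)=(a,v,1)$ and bounds $P(a')$ from above for $x\le1$. At that point its value is $P(a)$ and its gradient is $(M,0,0)$, the last component being $G(q)-G(q_1)$.

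Define
$$\mathcal J(x)=\frac{\int e^{\theta y}f_x(y)\,dy}{\int e^{\theta y}\operatorname{sech}^2y\,dy}.$$
Since $f_1=\ln(1+e^{-2y})$ has second derivative $\operatorname{sech}^2y$, we have $\mathcal J(1)=\theta^{-2}$. We claim that
$$(\ln\mathcal J)''(1)\le\Big(\frac43+o(1)\Big)\varepsilon u^3.\tag{C5}$$

*Proof of (C5).* Write $x=1+z$, and let $B$ be an independent uniform variable on $[0,1]$. For real $t$,
$$(2\cosh t)^x-e^{xt}=x\,e^{(z-1)t}\,\mathbb E(1+Be^{-2t})^z.$$
Put $t=y+W_u$ and absorb the factor $e^{-t}$ by a Gaussian shift. This gives
$$e^{xf_x(y)}-1=x\,e^{-2y-2zu}m(z),$$
where
$$m(z)=e^{-z^2u/2}\,\mathbb Ee^{z(W_u+\Lambda)},\qquad\Lambda=\ln\big(1+Be^{-2(y-u+W_u)}\big).$$
With $\psi(t)=e^{-t}\ln(1+e^t)$, it follows that
$$e^{2zu}f_x(y)=e^{-2y}\,m(z)\,\psi\big(-2y-2zu+\ln[x\,m(z)]\big).\tag{C6}$$

Here $m(0)=1$, $m'(0)=O(u+|y|)$ and $m''(0)=O((u+|y|)^2)$. Since $\Lambda$ decreases in $W_u$,
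$$m''(0)=\mathbb E\Lambda^2+2\mathbb EW_u\Lambda\le\mathbb E\Lambda^2.$$
Also $0<\psi<1$ and $|\psi'|+|\psi''|\le C(1+|t|)e^{-|t|}$, and $\psi$ itself obeys the last bound for $t\ge0$. Hence
$$\partial_z^2\big[e^{2zu}f_x(y)\big]_{z=0}\le e^{-2y}\big[\mathbf 1_{y>0}\,\mathbb E\Lambda^2+C(u+|y|)^2e^{-|y|}\big].$$
Replacing $B$ by $1$ shows that
$$\int_0^\infty\mathbb E\Lambda^2\,dy\le\tfrac43\mathbb E(u-W_u)_+^3+O(u^2)=\tfrac43u^3+O(u^2),$$
while $\int e^{\theta y}f_1\,dy\sim1/\varepsilon$. For $\tilde{\mathcal J}=e^{2zu}\mathcal J$ we have $(\ln\mathcal J)''=(\ln\tilde{\mathcal J})''\le\tilde{\mathcal J}''/\tilde{\mathcal J}$, and (C5) follows.

*The Hessian.* By (C6), for bounded $u$ the function $f_x$ and its first two $x$-derivatives at $x=1$ are $O((1+|y|)^3\min(1,e^{-2y}))$. So dominated convergence applies as $p\to\infty$. Acting on the Gaussian density, $\partial_a$ becomes multiplication by $-\theta$ in the limit, and $\partial_v=\frac12\partial_a^2$. Moreover $(1-s(v+w))/A=1-\kappa\ell(w)$, with $\ell'\to1$ locally uniformly.

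Put $(a',v',x)=(a+\alpha,v+\nu,1+z)$, subtract $a'$ from (C4), and divide by $A$. The first and second derivatives at the origin converge to those of
$$e^{-\theta\alpha+\theta^2\nu/2}\mathcal J(1+z)+\frac z2\int_\nu^{\nu+u}(1-\kappa w)\,dw-\frac12\int_0^\nu(1-\kappa w)\,dw.$$
Stationarity in $z$ gives $\mathcal J'(1)=-\bar u/2$, where $\bar u=u-\kappa u^2/2\in(0,u)$. In terms of $\nu_1=\nu-\bar uz$, the second differential is
$$H=\Big(\alpha-\frac{\theta\nu_1}2\Big)^2+\frac{\kappa\nu_1^2}2-\frac{\kappa^2u^2}2\,\nu_1z+\Big[\frac{(\ln\mathcal J)''(1)}{\theta^2}-\kappa\bar u\Big(u-\frac{\bar u}2\Big)\Big]z^2.$$
By (C5) the square bracket is at most $(\frac13+o(1))\varepsilon u^3$. Choose $z=3\varepsilon\nu_1/(4u)$. The last two terms of $H$ then sum to at most $-(\frac3{16}+o(1))\varepsilon^3u\,\nu_1^2$.

Now put
$$\tilde\kappa=\kappa-0.36\,\varepsilon^3u,\qquad\nu_1=\frac{\theta\alpha}{\tilde\kappa+\theta^2/2},\qquad\tilde\chi=\frac{A\tilde\kappa}{\tilde\kappa+\theta^2/2}.$$
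Since $0.36<3/8$, for small $\varepsilon$ and $\alpha\ne0$ we have
$$H<\Big(\alpha-\frac{\theta\nu_1}2\Big)^2+\frac{\tilde\kappa\nu_1^2}2=\frac{\tilde\kappa\,\alpha^2}{\tilde\kappa+\theta^2/2}.$$
The inequality is strict, so it also holds for the Hessian of (C4), divided by $A$, at large finite $p$. For $\alpha<0$ this direction has $z<0$, so the trial measure is admissible. This proves (13).

By (9) and (B1), $\chi/A\to\kappa/(\kappa+\theta^2/2)$, so $0<\tilde\chi<\chi$ for large $p$. Finally, by (C3),
$$\frac M{na\tilde\chi}\to\frac\kappa\theta+\frac\theta2+\frac\theta2\,\frac{\kappa-\tilde\kappa}{\tilde\kappa}=1+\Big(0.36-\frac13+o(1)\Big)\varepsilon^2u.$$
Since $\varepsilon^2u\sim\sqrt3\,\varepsilon^{3/2}$, this exceeds $1+\varepsilon^{3/2}/50$ for small $\varepsilon$. ∎
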